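# Thresholds for Random Instances of Post's Correspondence Problem: Solvability, Propagation and Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Regular constraint propagation (RCP) has been very successful on small random instances of Post's Correspondence Problem. We determine what happens on large ones. Our instances consist of about $n$ random tiles $(u,v)$ with $|u|+|v|=L\ge3$ over $k$ letters.

For fixed $L$ and $k\to\infty$ we find the exact solvability threshold. If $n=ck^{L/2}$ with $c\ne1$, the probability of solvability converges to an explicit function of $c$, which jumps from $1-1/e$ to $1$ at $c=1$. For each such $c$, an algorithm that never errs decides almost all instances in quasi-polynomial time. For arbitrary alphabets, including the binary one, we locate the threshold up to a polylogarithmic factor.

When $k$ or $L$ is fixed, RCP stops working much earlier, at $n$ of order $kL$. Beyond that order almost no instance has an RCP refutation of any size, even with the Cut rule. In contrast, a linear program of size polynomial in $k^L$ refutes almost all instances with $n\le k^{(1/2-\varepsilon)L}$.

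## 1 Introduction

String constraints with operations such as `replaceAll` are undecidable, because they express Post's Correspondence Problem (PCP) [19]. Solvers therefore rely on incomplete strategies. One of these is regular constraint propagation (RCP), which pushes regular languages forwards and backwards through the functions in a formula. Hague, Jeż, Lin, Markgraf and Rümmer [11] proved that RCP is complete for a large syntactic fragment. Their clearest experimental gain lies outside that fragment: RCP solved 901 of 1000 small random PCP instances, and the other solvers they tested solved none.

This raises the questions that are familiar from random SAT. How many random tiles does it take to make an instance solvable? Does propagation continue to refute the unsolvable instances as they grow? If it does not, is there a method that does?

The first question has a difficulty with no counterpart in SAT. A solution can be arbitrarily long and can use each tile many times. It is easy to count solutions whose tiles are distinct, but to prove unsolvability one must exclude all the others too. The known generic-case algorithm for PCP [9] avoids this difficulty, since it concerns instances so sparse that no tile can begin a solution.

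We answer the three questions in the following model. A tile is a word of length $L$ over $k$ letters, split into a nonempty top and a nonempty bottom. All tiles are equally likely, and the expected number of tiles is $n$.

**Contributions.** Our **first contribution** is the exact threshold for fixed $L\ge3$ and $k\to\infty$ (Theorem 4.1). For example, if $L=3$ and $n=ck^{3/2}$, then

$$
\Pr[\text{solvable}]\longrightarrow
\begin{cases}1-\exp\big(\sqrt{1-c^2}-1\big)&\text{if }c<1,\\ 1&\text{if }c>1.\end{cases}
$$

For every $L\ge3$ the limit jumps from $1-1/e$ to $1$. Below the threshold, repeating tiles almost never helps. Moreover, this fact can be certified, so for each $c\neq1$ almost all instances can be decided (Theorem 4.2).

Our **second contribution** covers all alphabets (Theorem 4.8). The threshold is $k^{L/2}$ up to a factor polynomial in $L\log k$. For $n\le k^{(1/2-\varepsilon)L}$, almost all instances are refuted by counting factors of length $O_\varepsilon(L)$.

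Our **third contribution** is the threshold for RCP when $k$ or $L$ is fixed (Theorem 5.1). It has order $kL$, which is where tiles that can begin a solution first appear. Over two letters, RCP with Cut thus fails from about $L$ tiles onwards, although instances remain unsolvable up to about $2^{L/2}$ tiles.

For fixed $L$ and $k\to\infty$ the results combine as follows.

| Number of tiles | Behaviour |
|---|---|
| $n=o(k)$ | almost all instances are refuted by RCP |
| $n/k\to\infty$ and $n\le k^{L/2-\varepsilon}$ | almost all have no RCP refutation, but are refuted by counting in polynomial time |
| $n=ck^{L/2}$, $c<1$ | solvable with a limiting probability strictly between $0$ and $1-1/e$ |
| $n=ck^{L/2}$, $c>1$ | almost all are solvable |

**Organization.** Section 2 presents three small instances that guide the proofs. Section 3 defines the model and the proof rules. Section 4 treats solvability and decidability, and Section 5 the limits of RCP. Sections 6 and 7 discuss earlier work and open questions. The lemmas are proved in the appendices.

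## 2 Motivating Examples

In this section $L=3$, so there are $2k^3$ possible tiles. For $n=ck^{3/2}$, each is present with probability $p=ck^{-3/2}/2$.

### 2.1 A Short Solution

The sequence $(\mathtt a,\mathtt{ab})(\mathtt{bd},\mathtt d)$ spells $\mathtt{abd}$ on both sides. The expected number of solutions of this form is about $k^3p^2=c^2/4$. More generally, a solution with $m$ tiles and no repeated letter has $3m/2$ freely chosen letters, so the powers of $k$ cancel for every $m$. Solutions of all lengths therefore matter at the same scale $n\approx k^{3/2}$.

### 2.2 A Tile That Only Grows

The single tile $(\mathtt a,\mathtt{aa})$ has no solution, as counting letters shows. However, given finitely many automata, there is an $m\geq1$ such that none of them distinguishes $\mathtt a^m$ from $\mathtt a^{2m}$. Hence no finite amount of propagation finds a conflict. We will show that random instances contain an obstruction of this kind long before they become solvable.

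### 2.3 A Periodic Pattern Without a Solution

The instance $\{(\mathtt a,\mathtt{bd}),(\mathtt{db},\mathtt a)\}$ has no solution, since neither tile can come first. Yet the bottom of a bi-infinite row of either tile matches the top of a bi-infinite row of the other. Such pairs are as frequent as the solutions of Section 2.1. A proof that inspects only a small part of a long solution has to allow for them.

## 3 Random Instances and Proof Rules

### 3.1 Random PCP

Let $\Sigma$ have $k\ge2$ letters and let $L\ge3$. A *tile* is a pair $t=(u,v)$ of nonempty words over $\Sigma$ with $|u|+|v|=L$. Its *shape* is $(|u|,|v|)$, so there are $L-1$ shapes. We put $\operatorname{top}(t)=u$ and $\operatorname{bot}(t)=v$, and extend both maps to morphisms. An *instance* is a set $I$ of tiles. A *solution* is a word $w\in I^+$ with $\operatorname{top}(w)=\operatorname{bot}(w)$.

The *random instance* contains each tile independently with probability

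$$
p=\frac{n}{(L-1)k^L}=\frac{c\,k^{-L/2}}{L-1},\qquad\text{where } n=ck^{L/2}.
$$

All limits are taken along parameters with $k^L\to\infty$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$. Logarithms are natural.

We must distinguish tiles from their occurrences. A tile has $L$ *slots*, one for each letter position in its top or bottom, and different tiles have different slots. The *cells* of a word $t_1\cdots t_N$ of tiles are the indices $1,\dots,N$. An *entry* is a cell together with a slot of its tile.

### 3.2 The Proof System

We encode $I$ by the string constraint

$$
\Psi_I:\qquad x\in I^+\ \land\ y=\operatorname{top}(x)\ \land\ y=\operatorname{bot}(x).
$$

On this constraint the rules of [3, 11] act as follows. Here $f$ is $\operatorname{top}$ or $\operatorname{bot}$, and all languages are regular.

- `Close` ends a branch on which the languages constraining some variable have empty intersection.
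- `Intersect` replaces several constraints on a variable by their intersection.
- `Fwd-Prop` derives $y\in f(K)$ from $x\in K$.
- `Bwd-Prop` takes $y\in K$ and any decomposition $f^{-1}(K)=K_1\cup\dots\cup K_r$, and branches on $x\in K_i$.
- `Cut` branches on whether a variable belongs to an arbitrary regular language.

RCP consists of the first four rules. A *refutation* is a finite proof tree in which every branch is closed.

### 3.3 Factor Counting

The *cyclic $D$-factors* of a nonempty word $z$ are the $|z|$ words of length $D$ that start at the first $|z|$ positions of $zzz\cdots$. A nonempty finite multiset of words in $I^+$ is *$D$-balanced* if their tops and their bottoms have, in total, the same multiset of cyclic $D$-factors. A single solution is $D$-balanced, so the following rule is sound.

- $\mathtt{Count}_D$ refutes $\Psi_I$ if no $D$-balanced multiset exists.

The side condition is a linear program. Take the directed graph on $\Sigma^D\times\Sigma^D$ in which each tile $(u,v)\in I$ leads from $(z,z')$ to the pair of length-$D$ suffixes of $zu$ and $z'v$. Label this edge by the count vector of the length-$D$ factors of $zu$ ending in $u$, minus that of the length-$D$ factors of $z'v$ ending in $v$. Closed walks correspond to cyclic words of tiles. So a $D$-balanced multiset exists exactly when there is a nonzero, nonnegative rational circulation with total label zero. This can be tested in time polynomial in $k^D$, $|I|$ and $L$.

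## 4 Solvability and Decidability

### 4.1 The Exact Threshold

Consider the random walk on $\mathbb Z$ that starts at $0$ and whose steps are $a-b$, for independent uniformly chosen shapes $(a,b)$. Let $f_m$ be the probability that it first returns to $0$ at time $m$, and put

$$
F_L(c)=\sum_{m\ge1}f_mc^m.
$$

For instance, $F_3(c)=1-\sqrt{1-c^2}$. The walk is symmetric with bounded steps, not all zero, and so it is null recurrent. Hence $F_L(1)=1$ and $\sum_m mf_m=\infty$. In particular, $F_L(c)=\infty$ for $c>1$.

**Theorem 4.1.** *Fix $L\ge3$ and $c>0$. Let $n=ck^{L/2}$ and $k\to\infty$. The probability that the random instance is solvable tends to $1-e^{-F_L(c)}$ if $c<1$, and to $1$ if $c>1$.*

Call a solution $w$ *simple* if no proper prefix of $w$ is a solution and no letter repeats in $\operatorname{top}(w)$. The tiles of a simple solution are distinct.

**Theorem 4.2.** *Fix $L\ge3$. There is an algorithm that runs in time $k^{O(\log^3k)}$, answers "solvable", "unsolvable" or "unknown", and is never wrong. For each fixed $c\ne1$ and $k\to\infty$, w.h.p. it does not answer "unknown". If $c<1$, then w.h.p. the instance is either unsolvable or has a simple solution.*

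The proof turns a solution of any length into a small set of distinct tiles that almost fit together. It then shows that such sets are unlikely. The next definition says what fitting together means.

**Definition 4.3 (Weave).** A *weave* on a set $S$ of tiles consists of

- a partial injection $\nu:S\to S$, and
- a partial matching $g$ between the top slots and the bottom slots of $S$, in which matched slots carry the same letter.

The successor $z^+$ of a slot $z$ of $t$ is the next slot on the same side of $t$. If $z$ is last, then $z^+$ is the first slot on that side of $\nu(t)$, provided $\nu(t)$ is defined. The predecessor $z^-$ is the inverse operation.

A slot $z$ is *regular* if it is matched and, for each sign, the slots $z^\pm$ and $g(z)^\pm$ are either both undefined or matched with each other. All other slots are *defects*. A set, possibly empty, is *flat* if it has a weave without defects.

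The two-tile sets of Sections 2.1 and 2.3 are flat. In the second, $\nu$ is the identity.

If $S$ contains $\lambda(S)$ distinct letters, put

$$
\delta(S)=2\lambda(S)-L|S|.
$$

Every letter of a flat set occurs in both a top and a bottom. So a flat set has $\delta\le0$, with equality exactly when each of its letters occurs in one top slot and one bottom slot.

We use four lemmas, proved in Appendix A. The first bounds the number of weaves, with no exponential loss in the number of tiles.

**Lemma 4.4.** *Fix $L\geq3$ and $0<c<1$. There is a constant $K$ such that, for all $k$, all $m\ge1$, $s\ge0$ and all real $d\ge-s-2$, the following holds. The probability that some $S\subseteq I$ with $|S|=m$ and $\delta(S)\le d$ has a weave with $s$ defects is at most*

$$
K\,(Lm+1)^{4s+2}\,c^{m/2}\,k^{d/2}.
$$

The second lemma is deterministic. It extracts a small weave from any solution, in such a way that each defect is accompanied by a saving in letters.

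**Lemma 4.5.** *For each $L\geq 3$ there is an integer $C\ge1$ with the following property. Let $R\ge1$ be an integer and $\Lambda=1+\lceil\log(LR)\rceil$. Let $Z$ be flat, and let $w$ be a solution that uses a tile outside $Z$. Then some nonempty set $S$ of at most $R$ tiles of $w$, disjoint from $Z$, has a weave with $s$ defects such that*

$$
\delta(S\cup Z)\le\frac{C\Lambda}{\sqrt R}\,|S|-\frac{s}{C\Lambda}.
$$

The last two lemmas concern simple solutions.

**Lemma 4.6.** *If each letter occurs in at most one top slot and at most one bottom slot of $Z$, then every shortest solution in $Z^+$ is simple.*

**Lemma 4.7.** *Fix $L\geq3$ and $c>0$, and let $N_m$ be the number of simple solutions with $m$ tiles. Then $\mathbb E N_m\le f_mc^m$. For fixed $m_0$ and $k\to\infty$, the sum $\sum_{m\le m_0}N_m$ converges in distribution to a Poisson variable with mean $\sum_{m\le m_0}f_mc^m$.*

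*Proof of Theorems 4.1 and 4.2.* Put $R=\lceil\log^3k\rceil$, so that $\Lambda=O(\log\log k)$. Call $I$ *sparse* if every $S\subseteq I$ with $|S|\le2R$ satisfies two conditions.

- **(S1)** If $S$ is flat, then $|S|\le R$ and $\delta(S)=0$.
- **(S2)** If $S$ has a weave with $s\ge1$ defects, then $\delta(S)>C\Lambda|S|/\sqrt R-s/(C\Lambda)$.

*A sparse solvable instance has a simple solution with at most $R$ tiles.* Let $Z$ be a largest flat subset of $I$ among those with at most $2R$ tiles. By (S1), $|Z|\le R$ and $\delta(Z)=0$. Suppose that some solution uses a tile outside $Z$, and take $S$ and $s$ from Lemma 4.5. The set $S\cup Z$ has at most $2R$ tiles, and the union of the two weaves has $s$ defects. If $s\ge1$, this contradicts (S2). If $s=0$, it contradicts the choice of $Z$. So all solutions lie in $Z^+$, and Lemma 4.6 proves the claim.

*If $c<1$, then w.h.p. $I$ is sparse.* For a flat set, $\delta$ is even. Apply Lemma 4.4 with $s=0$, first for $d=0$ and then for $d=-2$. It shows that (S1) fails with probability at most

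$$
K\sum_{m>R}(Lm+1)^2c^{m/2}+\frac Kk\sum_{m\ge1}(Lm+1)^2c^{m/2}=o(1).
$$

Now apply it with $d=C\Lambda m/\sqrt R-s/(C\Lambda)$. Condition (S2) fails with probability at most

$$
K\sum_{m\ge1}\Big(\sqrt c\;k^{C\Lambda/(2\sqrt R)}\Big)^m\ \sum_{s\ge1}\Big((2LR+1)^6\,k^{-1/(2C\Lambda)}\Big)^s.
$$

The first sum is bounded for large $k$, because $\Lambda\log k/\sqrt R\to0$. The second tends to $0$, because $(\log k)/\Lambda$ grows faster than $\log R$.

*The limit.* For $c<1$ we now have $\Pr[\text{solvable}]=\Pr[\sum_mN_m>0]+o(1)$. By Lemma 4.7, the terms with $m>m_0$ contribute at most $\sum_{m>m_0}c^m$. Letting first $k$ and then $m_0$ tend to infinity gives $1-e^{-F_L(c)}$. For $c>1$, the Poisson mean in Lemma 4.7 tends to infinity with $m_0$. Since $R\to\infty$, w.h.p. there is a solution with at most $R$ tiles.

*The algorithm.* Answer "solvable" if there is a solution with at most $R$ tiles. Otherwise answer "unsolvable" if $I$ is sparse, and "unknown" if it is not. Exhaustive search performs both tests in time $k^{O(R)}$. The steps above show that the answer is never wrong and that w.h.p. it is not "unknown". ∎

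### 4.2 Arbitrary Alphabets

We now allow $L$ to grow. In particular, $k$ may be $2$.

**Theorem 4.8.** *Let $k\ge2$, $L\ge3$ and $k^L\to\infty$.*

1. *If $n\le k^{L/2}/(L\log k)^{28}$, then w.h.p. the instance is unsolvable.*
2. *If $n/(Lk^{L/2})\to\infty$, then w.h.p. it is solvable.*
3. *For each $\varepsilon>0$ there is a constant $R$ such that, if $n\le k^{(1/2-\varepsilon)L}$, then w.h.p. $\mathtt{Count}_{RL}$ refutes it. This test takes time polynomial in $k^L$.*

Parts 1 and 3 follow from a single estimate, proved in Appendix A.

**Lemma 4.9.** *There is an absolute constant $C_0$ such that, for all $k$, $L$, $c$ and every integer $R\ge1$, an $RL$-balanced multiset exists with probability at most*

$$
32\,c\,(LR)^9\,k^{C_0L/\sqrt R}.
$$

*Proof of Theorem 4.8.* For part 1 take $R=\lceil(L\log k)^2\rceil$. The bound of Lemma 4.9 becomes $O(c\,(L\log k)^{27})=o(1)$. For part 3 choose $R$ with $C_0/\sqrt R\le\varepsilon/2$. The bound is then $O(L^9k^{-\varepsilon L/2})=o(1)$.

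For part 2 let $z\in\Sigma^{L-2}$. Any two tiles $(a,az)$ and $(zb,b)$ with $a,b\in\Sigma$ form a solution. Such a pair is present with probability

$$
\big(1-(1-p)^k\big)^2\ge\tfrac14\min(1,kp)^2.
$$

These events are independent for different $z$. Their probabilities sum to at least $\frac14\min\big(k^{L-2},\,c^2/(L-1)^2\big)$, which tends to infinity. ∎

## 5 Lower Bounds

We now show that the range in which RCP works is far smaller than the range in which instances are unsolvable.

**Theorem 5.1.** *Let one of $k\ge2$ and $L\ge3$ be fixed, and let the other tend to infinity.*

1. *If $n/(kL)\to0$, then w.h.p. $\Psi_I$ has an RCP refutation.*
2. *If $n/(kL)\to\infty$, then w.h.p. $\Psi_I$ has no refutation using RCP and `Cut`.*

Together with Theorem 4.8 this gives the following separation.

**Corollary 5.2.** *Under the same assumption on $k$ and $L$, let $n/(kL)\to\infty$ and $n\le k^{(1/2-\varepsilon)L}$ for a fixed $\varepsilon>0$. Then w.h.p. $\Psi_I$ is refuted by $\mathtt{Count}_D$ with $D=O(L)$, but has no refutation using RCP and `Cut`.*

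The obstruction generalizes Section 2.2. Let $\Delta\subseteq\Sigma$, and let $J$ be a set of tiles of shape $(1,L-1)$ over $\Delta$. The *first-letter graph* of $J$ has vertex set $\Delta$, and an edge from the top of each tile to the first letter of its bottom. The *last-letter graph* is defined in the same way. Call $J$ a *growth system* if each of these two graphs has a vertex that carries a loop and is reachable from every vertex.

We use three lemmas, proved in Appendix B.

**Lemma 5.3.** *Under the hypotheses of Theorem 5.1(2), w.h.p. $I$ contains a growth system.*

**Lemma 5.4.** *If $I$ contains a growth system, then for every morphism $\eta$ from $\Sigma^*$ to a finite monoid there is $w\in I^+$ with $\eta(\operatorname{top}(w))=\eta(\operatorname{bot}(w))$.*

**Lemma 5.5.** *If the conclusion of Lemma 5.4 holds, then $\Psi_I$ has no refutation using RCP and `Cut`.*

*Proof of Theorem 5.1.* Part 2 follows from the three lemmas.

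For part 1, there are at most $2\sum_{a\ge1}k^{L-a}\le4k^{L-1}$ tiles in which one word is a prefix of the other. Since $pk^{L-1}=n/((L-1)k)\to0$, w.h.p. none of them is present. In that case, propagate $x\in I^+$ forwards through $\operatorname{top}$ and back again, using the decomposition $I^+=\bigcup_{t\in I}tI^*$. On the branch $x\in tI^*$, propagate forwards through both morphisms. The two resulting languages lie in the disjoint sets $\operatorname{top}(t)\Sigma^*$ and $\operatorname{bot}(t)\Sigma^*$, so `Close` applies. ∎

## 6 Related Work

**Theoretical Foundations.** Gilman, Miasnikov, Myasnikov and Ushakov [9] showed that PCP is generically decidable for $n$ pairs of words of length at most $n$. Their algorithm is the prefix test that we use in Theorem 5.1(1). Zhao [20] studied small instances experimentally. We know of no earlier solvability threshold for PCP.

The closest methods come from random groups. A solution can be viewed as a spherical diagram over the presentation with relations $u=v$, and the exponent $L/2$ is the analogue of Gromov's density $1/2$ [10]. The idea of ordering tiles by their multiplicity in a diagram comes from Ollivier [16]. Duchin et al. [5] narrowed the window around density $1/2$ for random groups. Antoniuk, Friedgut and Łuczak [2] proved that random triangular groups collapse at a sharp threshold, without computing it. For random 2-complexes, Luria and Peled [15] obtained an explicit constant from the enumeration of triangulations. They identified repeated faces as the obstacle to a matching lower bound for simple connectivity. Lemma 4.5 deals with the corresponding obstacle for PCP.

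Our external tools are separator theorems [4, 8, 14] and Grunsky's inequality for univalent functions [6]. The subgroup in the proof of Lemma 5.4 is a finite counterpart of the profinite group that Almeida [1] associates with a substitution.

**String Solvers.** The proof rules come from Chen et al. [3]. Hague et al. [11] exhibit one word equation with regular constraints that cannot be refuted by RCP, `Cut` and Nielsen's transformation. Lemma 5.5 follows their method of tracking a branch that never closes. Their benchmark has three short tiles per instance, so our asymptotic results do not conflict with their measurements.

Counting factors is an established technique. It is related to $k$-abelian equivalence [13], and was used for PCP by Omori and Minamide [17] and for word equations by Eisenhofer et al. [7]. Han et al. [12] report large gains on hard PCP benchmarks from an integer factor-flow abstraction. Our rule is a cyclic, rational variant of this idea. What is new in Theorem 4.8(3) is the guarantee, which reaches the optimal exponent.

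## 7 Conclusion and Future Work

For tiles of fixed total length over a growing alphabet, we have determined the limiting probability of solvability at every fixed $c\ne1$, and shown that almost all of these instances can be decided. Propagation covers only a small part of the unsolvable range, while counting covers almost all of it on the exponential scale. This is a reason to combine propagation with counting in string solvers.

Several questions remain. We have not determined the limit at $c=1$. For a fixed alphabet our bounds leave a gap polynomial in $L$, and we expect the threshold to be $(1+o(1))k^{L/2}$. Our use of Grunsky's inequality depends on the split point being uniform, so other distributions of shapes need another argument. Finally, we do not know whether the algorithm of Theorem 4.2 can be made polynomial.

## A Proofs for Section 4

We use two published separator theorems about graphs with $N$ vertices.

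- A graph of orientable genus $\gamma$ can be made planar by deleting $O(\sqrt{\gamma N})$ vertices [4, 8].
- A planar graph can be split into components with at most $R$ vertices by deleting $O(N/\sqrt R)$ vertices [14].

**Lemma A.1.** *There is an absolute constant $C_0$ with the following property. Take $N\ge1$ cells, each with $L$ entries, and a partial pairing of the entries. Join two cells if they have paired entries, and suppose that this graph has genus at most $N/R$. Then there is a nonempty set $P$ of at most $R$ cells such that at most $\beta|P|$ of its entries are paired with entries outside $P$, where $\beta=2C_0L/\sqrt R$.*

*Proof.* By the two theorems, deleting at most $C_0N/\sqrt R$ cells leaves components of size at most $R$. These components, together with the deleted cells as singletons, partition the cells. Every pair that joins different parts involves a deleted cell, so at most $\beta N$ entries belong to such pairs. Some part has at most the average share of them. ∎

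### Proof of Lemma 4.4

A *skeleton* on the labels $1,\dots,m$ consists of a shape for each label, together with maps $\nu$ and $g$ as in Definition 4.3, but has no letters. Give every structure on $m$ labels the weight $(L-1)^{-m}/m!$. We first bound the total weight of the skeletons with $s$ defects.

**Step 1: rows and stacks.** The components of $\nu$ are paths and cycles, which we call *rows*. Each row has a top *side* and a bottom *side*, and these are the components of the successor map on slots. A side is *clean* if it contains no defect. By regularity, $g$ maps a clean side bijectively onto another clean side and preserves successors. In particular, it maps paths to paths and cycles to cycles.

If the bottom side of a row is clean, link that row to the row whose top side is matched with it. This is a partial injection on rows. We call its components, with the matchings along their links, *stacks*. A stack is a sequence or a cycle of rows, and its rows are either all paths or all cycles.

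A skeleton is determined by its stacks and by the list of its defects with their partners. Indeed, on a side that is not clean, the partner of a regular slot is determined by the partner of either neighbour. So $g$ can be recovered by moving outwards from the defects. There are at most $(Lm+1)^{2s}$ such lists.

**Step 2: transfer matrices.** Consider the walk in $\mathbb N^2$ from the origin whose steps are independent uniformly chosen shapes. For $r,r'\ge1$, let $B(r,r')$ be the probability that it visits $(r,r')$. Such a visit can only occur at time $(r+r')/L$. The total weight of path rows with sides of lengths $r$ and $r'$ is $B(r,r')$. For cyclic rows it is

$$
G(r,r')=\frac{L}{r+r'}\,B(r,r').
$$

The first coordinate of the walk strictly increases, so $\sum_{r'}B(r,r')\le1$. Hence every entry of every power of $B$ is at most $1$.

Two cyclic sides of length $r$ can be matched in $r$ ways. For cyclic rows we therefore need the matrix $A(r,r')=\sqrt{rr'}\,G(r,r')$. We bound it using *Grunsky's inequality* [6, §4.3], which states the following. Suppose that $\psi(z)=z+\sum_{j\ge0}b_jz^{-j}$ is analytic and injective on $|z|>1$, and write

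$$
\log\frac{\psi(z)-\psi(\zeta)}{z-\zeta}=-\sum_{r,r'\ge1}\gamma_{rr'}\,z^{-r}\zeta^{-r'}.
$$

Then $\big|\sum\gamma_{rr'}\xi_r\xi_{r'}\big|\le\sum|\xi_r|^2/r$ for every finitely supported complex sequence $\xi$.

Take $\psi(z)=z+z^{1-L}/(L-1)$. Then

$$
\frac{\psi(z)-\psi(\zeta)}{z-\zeta}=1-\Phi,\qquad
\Phi=\frac1{L-1}\sum_{a=1}^{L-1}z^{-a}\zeta^{-(L-a)}.
$$

We have $|\Phi|<1$ for $|z|,|\zeta|>1$, so $\psi$ is injective there. Expanding $-\log(1-\Phi)=\sum_j\Phi^j/j$ gives $\gamma_{rr'}=G(r,r')$. Thus every finite principal submatrix of the real symmetric matrix $A$ has operator norm at most $1$. All entries of the powers of such a submatrix are therefore at most $1$.

**Step 3: counting stacks.** In a stack with $m$ labels all sides have length at most $Lm$. Restrict $A$ and $B$ to these indices. Sequences of $j$ cyclic rows have total weight at most

$$
\sum_{r_0,\dots,r_j}G(r_0,r_1)\,r_1\,G(r_1,r_2)\cdots r_{j-1}\,G(r_{j-1},r_j)\le\sum_{r_0,r_j}A^j(r_0,r_j)\le(Lm)^2.
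$$

Cycles of $j$ cyclic rows have total weight at most $\operatorname{tr}A^j\le Lm$. The same bounds hold for path rows, with $B$ in place of $A$. Since $j\le m$, the total weight $W_m$ of stacks with $m$ labels is at most $4L^2m^3$.

Put $K=\exp\big(\sum_mW_mc^{m/2}\big)$, which is finite because $c<1$. By the exponential formula for sets of labelled structures, the total weight of sets of stacks on $m$ labels is at most $Kc^{-m/2}$. So the skeletons with $m$ labels and $s$ defects have total weight at most

$$
K(Lm+1)^{2s}c^{-m/2}. \tag{1}
$$

**Step 4: letters.** Fix a skeleton with $u\le s$ unmatched slots. Its matched pairs and unmatched slots form $(Lm+u)/2$ classes, each of which receives one letter. For $\delta(S)\le d$ to hold, at least

$$
j=\max\big(0,\lceil(u-d)/2\rceil\big)\le s+1
$$

classes must repeat the letter of an earlier class. So the number of admissible assignments is at most

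$$
(Lm)^{2j}k^{(Lm+u)/2-j}\le(Lm)^{2s+2}k^{(Lm+d)/2}. \tag{2}
$$

A given set of $m$ tiles has $m!$ labellings and is present with probability $p^m=c^mk^{-Lm/2}(L-1)^{-m}$. The weights already include the factor $(L-1)^{-m}/m!$. Multiplying (1), (2) and $c^mk^{-Lm/2}$ proves the lemma. ∎

### Proof of Lemma 4.5

Write $w=t_1\cdots t_N$. Each position of the word $\operatorname{top}(w)=\operatorname{bot}(w)$ has a top entry and a bottom entry, and we pair these two. Draw the cells as a row of squares, and glue the upper edge of the row to its lower edge according to the pairing. The result is an annulus, so the graph of the pairing is planar.

Let $V$ be the set of cells whose tile is not in $Z$. Apply Lemma A.1 to $V$. We obtain $P\subseteq V$ with $1\le M=|P|\le R$, such that at most $\beta M$ positions have one entry in $P$ and the other in $V\setminus P$.

**Step 1: layers.** Let $\mu(t)$ be the number of cells of $P$ with tile $t$, and put $\mu(z)=\mu(t)$ for each slot $z$ of $t$. The *layers* are the nonempty sets

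$$
S_\tau=\{t:\mu(t)\ge\tau\},\qquad 1\le\tau\le\max_t\mu(t).
$$

Their sizes sum to $M$. We will show that one of them is the required set.

For each letter $a$ that does not occur in $Z$, choose a top slot carrying $a$ with the largest positive value of $\mu$, if there is one. Choose a bottom slot in the same way. Call the chosen slots *major*, and let $g$ match the two major slots of each letter that has both. An entry of $P$ is *minor* if its slot is not major. Let $X$ be the number of minor entries.

A position is *good* if both its entries lie in $P$ and have major slots. These two slots are then matched by $g$. A position is *bad* if it has an entry in $P$ but is not good.

A bad position without a minor entry has exactly one entry in $P$. Its letter does not occur in $Z$, so its other entry lies in $V\setminus P$. Therefore

$$
\text{there are at most }X+\beta M\text{ bad positions.} \tag{3}
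$$

**Step 2: minor entries save letters.** Define $\varphi(0)=0$ and

$$
\varphi(y)=y\,\big(1+\log(LM/y)\big)\qquad(0<y\le LM).
$$

This function is increasing and concave. It satisfies $\varphi(y)\ge y$, and it grows by at most $\Lambda$ between consecutive integers. Put $\rho_\tau=\varphi(\tau)-\varphi(\tau-1)$. Since $\varphi'(M)=\log L>1$, we have $1\le\rho_\tau\le\Lambda$ for every layer.

Let $m_a$ be the largest value of $\mu$ on a slot carrying $a$. Since $\delta(Z)\le0$,

$$
\sum_\tau\rho_\tau\,\delta(S_\tau\cup Z)\le\sum_a2\varphi(m_a)-\sum_z\varphi(\mu(z)). \tag{4}
$$

Here and below, $a$ ranges over the letters not occurring in $Z$, and $z$ ranges over all slots with $\mu(z)>0$.

Let $T_a$ and $T'_a$ be the numbers of top and bottom entries of $P$ carrying $a$. If $T_a>0$, then, with sums over the top slots carrying $a$,

$$
\sum_z\varphi(\mu(z))-\varphi(T_a)=\sum_z\mu(z)\log\frac{T_a}{\mu(z)}
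\ge\sum_z\mu(z)\Big(1-\frac{\mu(z)}{T_a}\Big)\ge T_a-\max_z\mu(z).
$$

The last expression is the number of minor top entries carrying $a$. The same inequality holds for bottom slots. A slot carrying a letter of $Z$ accounts for $\mu(z)\le\varphi(\mu(z))$ minor entries. Hence the sum over all slots satisfies

$$
\sum_z\varphi(\mu(z))\ge\sum_a\big(\varphi(T_a)+\varphi(T'_a)\big)+X.
$$

We also have $m_a\le\max(T_a,T'_a)$ and $\sum_a|T_a-T'_a|\le\beta M$. Substituting in (4) gives

$$
\sum_\tau\rho_\tau\,\delta(S_\tau\cup Z)\le\sum_a|\varphi(T_a)-\varphi(T'_a)|-X\le\Lambda\beta M-X. \tag{5}
$$

**Step 3: seams.** It remains to define $\nu$ on each layer. Let *gap* $j$ be the point between positions $j$ and $j+1$. Four slots surround it: top left, top right, bottom left and bottom right. For $1\le i<N$, draw an arrow

$$
\text{from gap }|\operatorname{top}(t_1\cdots t_i)|\quad\text{to gap }|\operatorname{bot}(t_1\cdots t_i)|.
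$$

Its *left tile* is $t_i$ and its *right tile* is $t_{i+1}$.

The arrows form a partial injection on gaps. A *seam* is a component of it that is a path, possibly a single gap with no arrows. Seams start exactly at the gaps inside the bottom of a cell, and end exactly at the gaps inside the top of a cell. The two bottom slots at the first gap form the *source* of the seam, and the two top slots at the last gap form its *sink*. The *type* of a seam lists the four slots at each of its gaps. A seam is *good* if all positions adjacent to its gaps are good.

The type of a good seam is determined by its source. Indeed, $g$ gives the top slots at the first gap. If the left one is not last in its top, the seam ends there. Otherwise the two top slots identify the left and right tiles of the next arrow. These give the bottom slots at the next gap, and we continue. Symmetrically, the type is determined by the sink.

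The type is also determined by the left tile of any one of its arrows. To see this, apply $g$ to the last top slot of that tile. If the result is not last in its bottom, we have found the source. Otherwise we have found the left tile of the preceding arrow, and we continue. This procedure also recovers the place of the given arrow in the seam, and hence its right tile. The mirror statement holds for right tiles.

Call a type *$\tau$-active* if at least $\tau$ good seams have it. Different seams of one type use different entries in each given role, so all tiles of a $\tau$-active type lie in $S_\tau$. For each arrow of a $\tau$-active type, let $\nu_\tau$ map its left tile to its right tile. By the previous paragraph, $\nu_\tau$ is a well-defined partial injection. With the restriction of $g$, it forms a weave on $S_\tau$. Let $s_\tau$ be the number of its defects.

**Step 4: counting defects.** A *joint* of a tile is a pair of consecutive slots within its top or within its bottom. A joint is *$\tau$-active* if it is the source or the sink of a $\tau$-active type.

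Let $z$ and $z'$ be matched slots of $S_\tau$, and suppose that neither is the left slot of an inactive joint. If $z^+$ is defined, through either a joint or $\nu_\tau$, then $z$ is a left slot at a gap of an active type. The other left slot there is $z'$. The two right slots are $z^+$ and $(z')^+$, and they are matched. The same holds with $z$ and $z'$ exchanged, and the mirror argument applies to predecessors. So each inactive joint spoils at most two matched pairs, and

$$
s_\tau\le\#\{\text{unmatched slots of }S_\tau\}+4\,\#\{\text{inactive joints of }S_\tau\}.
$$

We sum both terms over $\tau$.

A slot that occurs at $j$ good positions is matched in the first $j$ layers. So the first term sums to at most the number of entries of $P$ at bad positions. By (3), this is at most $2(X+\beta M)$.

A joint of $t$ occurs in $\mu(t)$ cells of $P$, and each occurrence starts or ends a seam. The good seams among these all have the same type. So the number of layers containing $t$ in which the joint is inactive equals the number of these seams that are not good.

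Each such seam is adjacent to a bad position. To find one, follow its left positions, and separately its right positions, from the end that lies in $P$. Consecutive positions in either list share a cell, so the first position that is not good has an entry in $P$. A position is adjacent to at most two seams, and a seam has one source and one sink. Thus the numbers of inactive joints sum to at most $4(X+\beta M)$. Altogether,

$$
\sum_\tau s_\tau\le18(X+\beta M). \tag{6}
$$

**Step 5: choosing a layer.** Combining (5), (6) and $1\le\rho_\tau\le\Lambda$ gives

$$
\sum_\tau\rho_\tau\Big(\delta(S_\tau\cup Z)+\frac{s_\tau}{18\Lambda}\Big)\le(\Lambda+1)\beta M\le2\Lambda\beta\sum_\tau\rho_\tau|S_\tau|.
$$

So some layer satisfies $\delta(S_\tau\cup Z)+s_\tau/(18\Lambda)\le2\Lambda\beta|S_\tau|$. The lemma follows for any integer $C\ge\max(18,4C_0L)$. ∎

### Proof of Lemma 4.6

Let $w=t_1\cdots t_N$ be a solution with no proper prefix that is a solution. For $i>1$, the top and the bottom of $t_1\cdots t_{i-1}$ have different lengths. The first position at which one overhangs the other belongs both to cell $i$ and to an earlier cell. Thus

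$$
\text{every cell }i>1\text{ shares a position with an earlier cell.} \tag{7}
$$

Now let $w\in Z^+$ be a shortest solution. By the hypothesis on $Z$, a tile repeats in $w$ if and only if any given one of its letters repeats in $\operatorname{top}(w)$. Suppose that some tile repeats. By (7), the earliest cell whose tile repeats is cell $1$. Let $i$ be the second occurrence of $t_1$.

Both words of $t_1$ begin with the same letter. The second occurrence of this letter in $\operatorname{top}(w)=\operatorname{bot}(w)$ therefore begins both the top and the bottom of cell $i$. Hence $t_1\cdots t_{i-1}$ is a shorter solution, a contradiction. So no tile and no letter repeats. ∎

### Proof of Lemma 4.7

A potential simple solution with $m$ tiles is given by one of $f_m(L-1)^m$ sequences of shapes and a word of $Lm/2$ distinct letters. It is present with probability $p^m$. So $\mathbb EN_m\le f_mc^m$, and $\mathbb EN_m\to f_mc^m$.

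We use the method of factorial moments. Fix $r$, and consider ordered $r$-tuples of distinct simple solutions with at most $m_0$ tiles each. The tuples with pairwise disjoint sets of letters contribute $\big(\sum_{m\le m_0}f_mc^m\big)^r+o(1)$. It remains to show that the other tuples contribute $o(1)$.

Let $S$ be the set of tiles of such a tuple. Each letter of $S$ occurs in a top and in a bottom, so $\delta(S)\le0$. Suppose that $\delta(S)=0$. Then each letter occurs in exactly two slots, and two solutions that share a letter share the tiles containing it. By (7), they have the same set of tiles.

However, a simple solution is determined by its set of tiles. Its first tile is the only one whose two words begin with the same letter. Each later tile is determined by the first letter of the overhang. So the two solutions coincide, a contradiction.

Thus $\delta(S)\le-1$. Up to renaming letters there are boundedly many such tuples. Each pattern contributes at most $k^{\lambda(S)}p^{|S|}=O(k^{\delta(S)/2})=o(1)$. ∎

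### Proof of Lemma 4.9

Put $D=RL$, and suppose that a $D$-balanced multiset exists.

**Step 1: a surface of small genus.** Replace each word $w$ of the multiset by $D$ copies of the cyclic word $w^D$. In the $j$-th copy, cut both the top and the bottom into *blocks* of length $D$, starting at the positions congruent to $j$ modulo $D$. Each cyclic $D$-factor then appears as a block with $D$ times its original multiplicity. So the top blocks can be paired with the bottom blocks in such a way that paired blocks spell the same word. This pairs all the entries.

If there are $N$ cells in total, there are $NL/(2D)\le N/R$ pairs of blocks. Draw each cyclic word as an annulus of square cells, with its top and its bottom on the two boundary circles. Join each pair of blocks by a band that respects the reading direction. Since every band joins a top to a bottom, the surface is orientable. Each band increases the total genus by at most one, and the graph of the pairing embeds in the surface.

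Lemma A.1 now gives a set $P$ of $M\le R$ cells that contains at least $(L-\beta)M/2$ pairs of entries. Divide these pairs into *overlaps*, that is, maximal runs of consecutive pairs that cross no boundary of a cell or a block. Each overlap starts at the beginning of a top, a bottom or a block. Since $D\ge L$, each top contains at most one beginning of a block. So $P$ contains at most $3M$ overlaps.

**Step 2: distributing the overlaps among layers.** Define $\mu$ and the layers $S_\tau$ from $P$ as in the proof of Lemma 4.5. List the distinct tiles of $P$ by non-increasing $\mu$, and order their slots by writing each top before its bottom. An overlap equates the letters in two disjoint intervals of slots. Call the later interval its *target*.

Each slot of a tile $t$ lies in the targets of at most $\mu(t)$ overlaps. By greedy colouring of intervals, the overlaps with target in $t$ can be coloured with $1,\dots,\mu(t)$ so that overlaps of the same colour have disjoint targets.

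The overlaps of colour $\tau$ then form *copy instructions* within $S_\tau$: their targets are disjoint, and each target copies an earlier interval of $S_\tau$. Let $j_\tau$ be their number and $e_\tau$ their total length, and put $m_\tau=|S_\tau|$. We have

$$
\sum_\tau m_\tau=M,\qquad\sum_\tau j_\tau\le3M,\qquad\sum_\tau\Big(\frac{Lm_\tau}2-e_\tau\Big)\le\frac{\beta M}2.
$$

Put $E=2(LR)^3$ and $Q=E^3k^{\beta/2}$. The product of $E^{j_\tau}k^{Lm_\tau/2-e_\tau}$ over all layers is at most $Q^M$. Hence some layer has parameters $m,j,e$ with

$$
E^jk^{Lm/2-e}\le Q^m. \tag{8}
$$

**Step 3: the union bound.** Fix $m\le R$ and $j$. There are $(L-1)^m$ sequences of shapes and at most $(E/2)^j$ lists of $j$ copy instructions. Instructions of total length $e$ leave at most $k^{Lm-e}$ choices of letters. Each resulting sequence of distinct tiles is present with probability $p^m$. So the expected number of sequences in $I$ that have instructions satisfying (8) is at most $2^{-j}(cQ)^m$.

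If $cQ\le1/2$, summing over $j\ge0$ and $m\ge1$ gives at most $4cQ$. Otherwise this bound is trivial. Finally, $4cQ=32c(LR)^9k^{C_0L/\sqrt R}$. ∎

## B Proofs for Section 5

### Proof of Lemma 5.3

Put $q=pk^{L-1}=n/((L-1)k)$, which tends to infinity. We consider only tiles of shape $(1,L-1)$.

Suppose first that $k$ is fixed, and fix a letter $a$. For each letter $e$, the probability that no tile has top $e$ and a bottom in $a\Sigma^{L-3}a$ is at most $\exp(-q/k^2)$. So w.h.p. every letter has such a tile. These tiles form a growth system over $\Sigma$.

Now let $L$ be fixed. We may assume that $I$ contains two independent random instances $I_1$ and $I_2$, each with tile probability $p/2$.

Call $W\subseteq\Sigma$ a *trap* if no tile of $I_1$ has its top in $W$ and all its bottom letters outside $W$. The probability that there is a trap with $k/4\le|W|\le3k/4$ is at most

$$
2^k\exp\big(-\tfrac p2(k/4)^L\big)=2^k\exp\big(-qk\,4^{-L}/2\big)=o(1).
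$$

Assume that there is none. Let $W$ be a largest trap of size at most $3k/4$; one exists because the empty set is a trap. Then $|W|<k/4$. Put $\Delta=\Sigma\setminus W$, and let $J$ consist of the tiles of $I_1$ over $\Delta$.

Let $U$ be a strongly connected component of the first-letter graph of $J$ that no edge leaves. Then $U\cup W$ is a trap larger than $W$. So $|U\cup W|>3k/4$, and $|U|>k/2$. There is therefore exactly one such component, and each of its vertices is reachable from every letter of $\Delta$. The last-letter graph has a component $U'$ with the same properties.

There are at least $(k/2)^{L-1}$ tiles $(a,av)$ with $a\in U$ and $v\in\Delta^{L-2}$. The probability that $I_2$ contains none of them is at most $\exp(-q\,2^{-L})=o(1)$. The same holds for the tiles $(b,vb)$ with $b\in U'$. Adding one tile of each kind to $J$ supplies the two loops and gives a growth system. ∎

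### Proof of Lemma 5.4

Let $a$ and $b$ be the distinguished vertices of the first-letter and last-letter graphs. For each $e\in\Delta$, choose a tile $t_{e,1}$ with top $e$ that begins a shortest path to $a$ in the first-letter graph. For $e=a$, choose a loop. Choose $t_{e,2}$ in the same way for $b$ in the last-letter graph.

Define a morphism $\sigma$ on words over $\Delta\times\{1,2\}$ as follows. The word $\sigma(e,i)$ is $\operatorname{bot}(t_{e,i})$, with its first letter marked $1$ and its other letters marked $2$. Put $\bar a=(a,1)$ and $\bar b=(b,2)$. Then $\sigma(\bar a)$ begins with $\bar a$ and, as $L-1\ge2$, the word $\sigma(\bar b)$ ends with $\bar b$.

For all large $j$, every word $\sigma^j(e,1)$ begins with $\bar a$ and every word $\sigma^j(e,2)$ ends with $\bar b$. The image of any letter under $\sigma^2$ contains a letter marked $2$ followed by a letter marked $1$. Hence there is $r$ such that the image of every letter under $\sigma^r$ contains $\bar b\bar a$. Let $z$ be a prefix of $\sigma^r(\bar a)$ that ends with $\bar b$. It begins with $\bar a$.

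Let $\mathsf M$ be the finite monoid, and apply $\eta$ to marked words by ignoring the marks. Put

$$
a_j=\eta(\sigma^j(\bar a)),\qquad b_j=\eta(\sigma^j(\bar b)),\qquad z_j=\eta(\sigma^j(z)).
$$

We use two standard facts about Green's relations in a finite monoid [18, Ch. 3].

- If $st\mathrel{\mathcal J}s$, then $st\mathrel{\mathcal R}s$. Dually, if $st\mathrel{\mathcal J}t$, then $st\mathrel{\mathcal L}t$.
- If $s$, $t$ and $st$ are $\mathcal J$-equivalent, then the intersection of the $\mathcal L$-class of $s$ with the $\mathcal R$-class of $t$ is a group.

We have $a_{j+1}\in a_j\mathsf M$ and $b_{j+1}\in\mathsf Mb_j$. So for all large $j$, the $\mathcal R$-class of $a_j$ and the $\mathcal L$-class of $b_j$ do not depend on $j$. Let $H$ be their intersection, and consider only such $j$.

The element $b_ja_j$ is a factor of both $a_{j+r}$ and $b_{j+r}$. Hence $a_j$, $b_j$ and $b_ja_j$ are $\mathcal J$-equivalent, and $H$ is a group. The element $z_j$ lies in $a_j\mathsf M\cap\mathsf Mb_j$ and is a factor of $a_{j+r}$. Hence $z_j\in H$.

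Let $v=\sigma^j(z)^{|H|}$. Then $\eta(v)=z_j^{|H|}$ and $\eta(\sigma(v))=z_{j+1}^{|H|}$ both equal the identity of $H$. Obtain $w$ from $v$ by replacing each letter $(e,i)$ with the tile $t_{e,i}$. Up to marks, $\operatorname{top}(w)=v$ and $\operatorname{bot}(w)=\sigma(v)$, as required. ∎

### Proof of Lemma 5.5

Suppose that a refutation exists. It is finite, so a single morphism $\eta$ to a finite monoid recognizes every language that constrains $y$ in it. Choose $w\in I^+$ with $\eta(\operatorname{top}(w))=\eta(\operatorname{bot}(w))$. Each of those languages contains either both of $\operatorname{top}(w)$ and $\operatorname{bot}(w)$ or neither.

Call a node of the proof tree *live* if the assignment $x=w$, $y=\operatorname{top}(w)$ satisfies all its regular constraints. The root is live, and `Close` does not apply at a live node. Every other rule gives a live node a live child:

- For `Intersect` and `Cut` this is immediate.
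- For `Fwd-Prop`, the condition $w\in K$ gives $f(w)\in f(K)$, and hence $\operatorname{top}(w)\in f(K)$.
- For `Bwd-Prop`, the condition $\operatorname{top}(w)\in K$ gives $f(w)\in K$, so $w$ lies in one of the sets $K_i$.

Thus some branch is not closed, a contradiction. ∎
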